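\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Decentralized SAGA and Loopless SVRG,\\ With and Without Warm-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized convex optimization in which each agent holds $K$ smooth losses and a regularizer. In the primal-dual framework of Rajawat and Kumar, the SAGA and loopless SVRG variants reach accuracy $\epsilon$ in $O(\sqrt K/\epsilon)$ iterations, whereas the SVRG++ variant has no factor $\sqrt K$. This paper shows that the gap is real and is caused by the first passes over the data. On every graph, and for every penalty, batch size, refresh probability and non-increasing step-size schedule, both variants need $\Omega(\sqrt K/\epsilon)$ oracle calls. The same order is necessary for ordinary SAGA and loopless SVRG on one machine without a regularizer. Increasing schedules remove the factor. With an exponential warm-up, SAGA needs $K\ln K+O(K+1/\epsilon)$ calls, and no deterministic schedule improves the coefficient of $K\ln K$. With a warm-up driven by its snapshots, loopless SVRG needs $O(K\log\log K+1/\epsilon)$ calls. Warm-up therefore gives a speedup of order $\sqrt K$ under standard smoothness and convexity.
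\end{abstract}

\section{Introduction}
When data are spread over many devices, it is desirable that each device process only one sample between messages to its neighbors. SAGA \cite{saga} and loopless SVRG (L-SVRG) \cite{hofmann,lsvrg} fit this pattern well. They run in a single loop and converge with a constant step size, and the absence of a step-size schedule is usually counted among their advantages.

We consider $V$ nodes, joined by a connected graph with $E$ edges, that solve
\begin{align}\label{prob}
\min_{\x\in\mathbb{R}^n}\ \sum_{i=1}^V\big(f_i(\x)+h_i(\x)\big),\qquad f_i(\x)=\frac1K\sum_{k=1}^K f_{ik}(\x).
\end{align}
The losses $f_{ik}$ are convex and $L$-smooth, and the regularizers $h_i$ are convex. Strong convexity is not assumed. In this section we display only the dependence on $K$ and on the accuracy $\epsilon$.

\begin{table}[ht]
\centering
\caption{Representative earlier bounds for general convex finite sums.}\label{old}
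\begin{tabular}{|l|l|c|}
\hline
Algorithm & Oracle calls & Decentralized\\ \hline
SAGA \cite{saga} & $O(K/\epsilon)$ & No\\
SAGA-PD, LSVR-PD \cite{rk} & $O(K+\sqrt K/\epsilon)$ & Yes\\
SVRG++ \cite{svrgpp} & $O(K\log(1/\epsilon)+1/\epsilon)$ & No\\
SVR-PD \cite{rk} & $O(K\log(1/\epsilon)+1/\epsilon)$ & Yes\\
Accelerated dual averaging \cite{vrada} & $O(K\log\log K+\sqrt{K/\epsilon})$ & No\\
Any algorithm \cite{ws} & $\Omega(K+\sqrt{K/\epsilon})$ & No\\ \hline
\end{tabular}
\end{table}

Rajawat and Kumar \cite{rk} insert several variance-reduced estimators into one primal-dual iteration, which is related to the primal-dual method of multipliers \cite{pdmm}. Their unified analysis treats the estimators unequally; see Table~\ref{old}. Even after the step size is optimized, the bounds for SAGA-PD and LSVR-PD exceed the bound for SVR-PD by a factor $\sqrt K$ as $\epsilon\to0$. It is natural to ask whether this factor belongs to the algorithms or to the proof. The strongly convex case suggests the proof, because there SAGA, L-SVRG and SVRG have the same complexity \cite{saga,lsvrg}. Moreover, LSVR-PD and SVR-PD differ only in how their snapshots are taken.

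The centralized literature does not decide the question. Coefficients of $1/\epsilon$ that grow with $K$ also appear in the unified convex analysis of \cite{khaled}, and the factor $\sqrt K$ appears for recursive estimators in \cite{driggs}. The applicable lower bounds are the general one in \cite{ws} and the $\Omega(1/\epsilon)$ bound inherited from gradient descent \cite{dt}. Later work has obtained faster methods by adding momentum, both on one machine \cite{vrada,anita,lgh} and over networks \cite{loz,llf}. Those methods have a better dependence on $\epsilon$ or on the condition number, but their analyses do not determine the complexity of SAGA or L-SVRG themselves. The network lower bounds in \cite{xu} concern full gradients and do not involve $K$.

Increasing step sizes have a separate history. Warm-up is common in deep learning \cite{goyal}, and its benefit has been proved under generalized smoothness conditions \cite{alimisis,liuwarm}. Within variance reduction, SVRG++ doubles its epochs, VR-SGD \cite{vrsgd} increases its step size, and the primal-dual method of \cite{swd} begins with geometrically growing weights. The $\log\log K$ in \cite{vrada} comes from a square-root recursion for the weights. Our schedules borrow these patterns of growth.

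This work shows that the factor $\sqrt K$ belongs to the algorithms as long as the step size does not increase. A stored gradient that has not been refreshed keeps pushing the iterate for a whole pass. If the $K$ stored gradients push in orthogonal directions along which the objective is nearly flat, a step size $\eta$ leaves the iterate at distance about $\eta\sqrt K$ from the solution. One might expect these errors to average out across nodes. We show, through a conservation law of the primal-dual update, that a non-negativity constraint prevents this on every graph. To the best of our knowledge, the lower bound is new even for one node.

We then show that warm-up alone removes the factor, and determine how long it must last for SAGA-PD. To reach accuracy $K^{-\alpha}$, with $1/2<\alpha\le1$, the best deterministic schedule takes $(2\alpha-1+o(1))K\ln K$ iterations. At $\alpha=1$ this is the coupon collector's time. LSVR-PD can warm up faster, and its oracle bound then improves on that of SVR-PD. Table~\ref{new} collects the results.

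\begin{table}[ht]
\centering
\caption{Oracle calls per node for $\epsilon\le1/K$. The lower bounds hold on every graph. The upper bound in the first row is due to \cite{rk}.}\label{new}
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Schedule & Lower bound & Upper bound\\ \hline
SAGA-PD, LSVR-PD & non-increasing & $\Omega(\sqrt K/\epsilon)$ & $O(\sqrt K/\epsilon)$\\
SAGA-PD & best deterministic & $(1-o(1))K\ln K$ & $K\ln K+O(1/\epsilon)$\\
LSVR-PD & snapshot-driven & -- & $O(K\log\log K+1/\epsilon)$\\ \hline
\end{tabular}
\end{table}

Sec.~\ref{generic} describes the generic algorithm and proves one lower and one upper bound for it. Sec.~\ref{variants} applies them to the variants. Sec.~\ref{central} treats a single machine without a regularizer.

\emph{Notation:} Vectors are bold, $[\x]_l$ is a coordinate, and norms are Euclidean. We write $u_+=\max\{u,0\}$, $s\wedge t=\min\{s,t\}$ and $q=1-1/K$, and we assume $K\ge3$.

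\section{Weighted Decentralized Primal-Dual Algorithm}\label{generic}
Let $\N_i$ be the set of neighbors of node $i$. All nodes start from a common point $\x^1$. An \emph{instance} is a problem \eqref{prob}, with a starting point and a primal-dual solution, that satisfies the following assumption.

\begin{assumption}\label{a1}
Each $f_{ik}$ is convex and $L$-smooth, and each $h_i$ is proper, closed and convex. There are $\x^\star$, $\bv_i^\star\in\partial h_i(\x^\star)$ and $\lam_{ij}^\star=-\lam_{ji}^\star$ such that $\norm{\x^1-\x^\star}\le R$ and
\begin{align}\label{kkt}
\nabla f_i(\x^\star)+\bv_i^\star=\sum_{j\in\N_i}\lam_{ij}^\star\qquad\text{for all }i.
\end{align}
\end{assumption}

\subsection{Generic Algorithm}
Node $i$ keeps an \emph{anchor} $\xt_i^t(k)$ for each index $k$. At iteration $t$ it draws $b$ independent uniform indices $k_1,\dots,k_b$ and forms
\begin{align}\label{est}
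\g_i^t=\frac1b\sum_{s=1}^b\big[\nabla f_{ik_s}(\x_i^t)-\nabla f_{ik_s}(\xt_i^t(k_s))\big]+\frac1K\sum_{k=1}^K\nabla f_{ik}(\xt_i^t(k)).
\end{align}
SAGA-PD then moves the anchors of the sampled indices to $\x_i^t$. LSVR-PD instead moves all anchors to $\x_i^t$ with probability $p$, an event called a \emph{refresh}. The choices in \cite{rk} are $b=1$ and $p=1/K$.

Fix step sizes $\eta_i>0$, a penalty $\rho>0$, and weights $w_t>0$ common to all nodes. Put $m_i=1/\eta_i+\rho|\N_i|$ and $m=\sum_i m_i$. The updates are
\begin{subequations}\label{upd}
\begin{align}
\x_i^{t+1}&=\mathrm{prox}_{(w_t/m_i)h_i}\Big(\frac1{m_i}\Big[\frac{\x_i^t}{\eta_i}+\sum_{j\in\N_i}\z_{ji}^t-w_t\g_i^t\Big]\Big),\label{xup}\\
\z_{ij}^{t+1}&=2\rho\x_i^{t+1}-\z_{ji}^t.\label{zup}
\end{align}
\end{subequations}
For $w_t\equiv1$ this is the iteration of \cite{rk}, whose dual variables are $\lam_{ij}^t=\rho\x_i^t-\z_{ij}^t$. The weight $w_t$ scales the objective and leaves the communication step unchanged. For $V=1$ we obtain proximal SAGA or L-SVRG with the arbitrary step-size schedule $\eta_1w_t$.

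\begin{algorithm}[ht]
\caption{Weighted Decentralized Primal-Dual}\label{alg}
\begin{algorithmic}
\STATE Set $\x_i^1=\xt_i^1(k)=\x^1$ and $\z_{ij}^1=\rho\x^1$ for all $i$, $k$ and $j\in\N_i$
\FOR{$t=1,2,\dots$, at every node $i$}
\STATE Form $\g_i^t$ by \eqref{est}
\STATE Compute $\x_i^{t+1}$ and $\z_{ij}^{t+1}$ by \eqref{upd}, and send $\z_{ij}^{t+1}$ to $j\in\N_i$
\STATE Update the anchors
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Oracle Complexity Analysis: Preliminaries}
Let $\EE_t$ denote expectation given everything before the draws of iteration $t$. Then $\EE_t\g_i^t=\nabla f_i(\x_i^t)$. We write $A_t=\sum_{s\le t}w_s$, with $A_0=0$. An index $k$ is \emph{stale} at node $i$ and time $t$ if $\xt_i^t(k)=\x^1$.

All Bregman divergences are based at $\x^\star$. Thus $D_{f_i}(\x)=f_i(\x)-f_i(\x^\star)-\ip{\nabla f_i(\x^\star)}{\x-\x^\star}$, and $D_{h_i}$ is defined in the same way with $\bv_i^\star$. We measure the error by
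\begin{align}
\Delta^t=\sum_i\EE\,D_{f_i+h_i}(\x_i^t),\qquad \err_T=\min_{1\le t\le T}\frac{\Delta^t+\Delta^{t+1}}2 .
\end{align}
The quantity $\Delta^t$ is the one used in \cite{rk}. We pair consecutive iterates because \eqref{zup} can oscillate with period two. No pairing is needed in Sec.~\ref{central}.

The upper bounds involve $\norm{\Lam^\star}^2=\sum_i\sum_{j\in\N_i}\norm{\lam_{ij}^\star}^2$ through
\begin{align}
W=VLR^2+\rho ER^2+\norm{\Lam^\star}^2/\rho .
\end{align}
Under the conventions of \cite{rk}, $W=O(E+VL)$. Our hard instances have $\Lam^\star=0$. On such instances $W\le2VLR^2$ whenever $\rho E\le VL$, so the upper and lower bounds can be compared directly.

We also need the standard second-moment bound. Put $\phi_i^t=\frac1K\sum_kD_{f_{ik}}(\xt_i^t(k))$. For $b=1$, the vector $\g_i^t-\nabla f_i(\x^\star)$ equals $\nabla f_{ik_1}(\x_i^t)-\nabla f_{ik_1}(\x^\star)$ minus the centered version of $\nabla f_{ik_1}(\xt_i^t(k_1))-\nabla f_{ik_1}(\x^\star)$. Since $\norm{\nabla f_{ik}(\x)-\nabla f_{ik}(\x^\star)}^2\le2LD_{f_{ik}}(\x)$,
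\begin{align}\label{mom}
\EE_t\norm{\g_i^t-\nabla f_i(\x^\star)}^2\le4LD_{f_i}(\x_i^t)+4L\phi_i^t .
\end{align}

\subsection{Analysis of Algorithm \ref{alg}: Lower Bound}
We start with a conservation law. It is the only place where the graph enters the lower bound.

\begin{lemma}\label{cons}
Suppose that $\x^1\ge0$, and that $h_i(\x)=\frac{m_i}m\sum_l\nu_l[\x]_l$ for $\x\ge0$ and $h_i(\x)=\infty$ otherwise. Fix a coordinate $l$, and write $x_i^t,z_{ij}^t,g_i^t$ for the $l$-th entries. Define
\begin{gather*}
y_i^t=\frac{x_i^t}{\eta_i}+\sum_{j\in\N_i}z_{ji}^t-w_t\Big(g_i^t+\frac{m_i\nu_l}m\Big),\qquad r_i^t=(-y_i^t)_+,\\
M^t=\sum_i\frac{x_i^t}{\eta_i}+\frac12\sum_i\sum_{j\in\N_i}z_{ij}^t,\qquad Y^t=\sum_im_ix_i^t .
\end{gather*}
Then $m_ix_i^{t+1}=(y_i^t)_+$, and
\begin{gather}
M^{t+1}-M^t=\sum_i(r_i^t-w_tg_i^t)-\nu_lw_t,\label{bal}\\
Y^{t+1}\le M^t+M^{t+1}\le Y^t+Y^{t+1}.\label{sand}
\end{gather}
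\end{lemma}
\begin{proof}[Proof of Lemma \ref{cons}]
Update \eqref{xup} reads $m_ix_i^{t+1}=(y_i^t)_+=y_i^t+r_i^t$. Let $P^t=\sum_ix_i^t/\eta_i$ and $Z^t=\sum_i\sum_{j\in\N_i}z_{ij}^t$. Summing over the nodes gives
\[
Y^{t+1}=P^t+Z^t+\sum_i(r_i^t-w_tg_i^t)-\nu_lw_t .
\]
Summing \eqref{zup} gives $M^{t+1}=Y^{t+1}-Z^t/2$. These two identities yield \eqref{bal}. The second also yields $M^t+M^{t+1}=P^t+Y^{t+1}$, and \eqref{sand} follows from $0\le P^t\le Y^t$.
\end{proof}

The next lemma applies to any rule for updating the anchors. It assumes only that some stale indices survive for $\tau$ iterations.

\begin{lemma}\label{lower}
Fix the graph, $L$, $R$, $\{\eta_i\}$, $\rho$, $b$, deterministic weights, and integers $1\le\tau\le T$. Let $G_1,\dots,G_J$ be disjoint subsets of $\{1,\dots,K\}$ of size at most $K/(2b)$. Suppose that on every instance, for all $i$, $l$ and $t\le\tau$, with probability at least $\theta>0$ the set $G_l$ contains at least $K/(4b\tau)$ indices that are stale at node $i$ and time $t$. Then there is an instance in dimension $J+2$, with $\Lam^\star=0$ and $\Delta^1\le VLR^2$, on which
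\begin{align}\label{lb}
\err_T\ge\frac{\theta\sqrt J}{192\,b\tau}\cdot\frac{A_\tau}{A_T}\cdot VLR^2 .
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lower}]
Put $R_0=R/\sqrt2$ and $a=LR_0/2$, and let
\[
\beta=\frac{\theta aV}{12b\tau},\qquad \nu=\frac{\beta A_\tau}{2A_T},\qquad \nu'=\sqrt J\,\nu .
\]
Since $A_\tau\le A_T$ and $A_t\le A_T$,
\begin{align}\label{slack}
\beta A_{t\wedge\tau}\ge2\nu A_t\qquad(0\le t\le T).
\end{align}

Index the coordinates by $0,\dots,J+1$. Every node has the losses
\[
f_{ik}(\x)=\tfrac L4\big([\x]_0-[\x]_l\big)_+^2\quad\text{for }k\in G_l,
\]
and $f_{ik}=0$ if $k$ lies in no $G_l$. These are convex and $L$-smooth. Take $h_i$ as in Lemma~\ref{cons}, with $\nu_0=0$, $\nu_1=\dots=\nu_J=\nu$ and $\nu_{J+1}=\nu'$. Let $\x^1$ equal $R_0$ in coordinates $0$ and $J+1$, and zero elsewhere. Assumption~\ref{a1} holds with $\x^\star=0$, $\bv_i^\star=0$ and $\Lam^\star=0$. Hence $\Delta^t=\sum_i\EE(f_i+h_i)(\x_i^t)$ is the ordinary suboptimality. The hypothesis forces $J\le4b\tau$, so $\Delta^1\le VLR^2/8+\nu'R_0\le VLR^2$.

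Fix $1\le l\le J$, a node $i$ and a time $t$, and use the notation of Lemma~\ref{cons}. Let $d\ge0$ and $d_k\ge0$ be the values of $\frac L2([\x]_0-[\x]_l)_+$ at $\x_i^t$ and at $\xt_i^t(k)$. A stale index has $d_k=a$. By \eqref{est},
\[
g_i^t=\frac1b\sum_{s:\,k_s\in G_l}(d_{k_s}-d)-\frac1K\sum_{k\in G_l}d_k,\qquad \EE_tg_i^t=-\frac{|G_l|}Kd .
\]
In particular, $\EE_t[r_i^t-w_tg_i^t]\ge0$ at all times.

Let $c$ be the value that $y_i^t$ takes if no sample lies in $G_l$. It is determined before the draws. This event has probability at least $1-b|G_l|/K\ge1/2$, so
\begin{align}\label{cplus}
c_+\le2\,\EE_t[m_ix_i^{t+1}].
\end{align}
Now suppose that $G_l$ has at least $K/(4b\tau)$ stale indices. With conditional probability at least $b\cdot\frac1{4b\tau}\cdot\frac12=\frac1{8\tau}$, exactly one sample lies in $G_l$ and that sample is stale. In that case $y_i^t=c-w_t(a-d)/b$. Since $r_i^t\ge0$ always and $|G_l|/K\ge1/(4b\tau)$,
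\begin{align}
\EE_t[r_i^t-w_tg_i^t]&\ge\frac1{8\tau}\Big(\frac{w_t(a-d)}b-c_+\Big)+\frac{w_td}{4b\tau}\nonumber\\
&\ge\frac{w_ta}{8b\tau}-\frac1{4\tau}\EE_t[m_ix_i^{t+1}],\label{gain}
\end{align}
where the last step uses \eqref{cplus}. The current value $d$ has dropped out, so we need not follow coordinate $0$.

Put $\mu_t=\EE M^t+\nu A_{t-1}$. Then $\mu_1=0$, and $\mu_t$ is non-decreasing by \eqref{bal}. From \eqref{sand}, $\EE Y^{t+1}\le2\mu_{t+1}$. For $t\le\tau$, apply \eqref{gain} on the event that there are enough stale indices, and the bound $0$ otherwise. Summing over the nodes gives
\[
\mu_{t+1}-\mu_t\ge\frac{\theta aVw_t}{8b\tau}-\frac{\mu_{t+1}}{2\tau}.
\]
Summing over time and using monotonicity, we get $\frac32\mu_{t+1}\ge\theta aVA_t/(8b\tau)$ for $t\le\tau$. Thus $\mu_{t+1}\ge\beta A_{t\wedge\tau}$ for all $t\ge0$. By \eqref{slack}, $\EE M^{t+1}\ge\nu A_t$ for $0\le t\le T$. Then \eqref{sand} gives
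\begin{align}\label{noisy}
\EE[Y^t+Y^{t+1}]\ge\nu(A_{t-1}+A_t)\qquad(1\le t\le T,\ 1\le l\le J).
\end{align}

In coordinate $J+1$ we have $g_i^t=0$ and $M^1\ge mR_0/2$. There, \eqref{bal} and \eqref{sand} give
\begin{align}\label{slow}
Y^t+Y^{t+1}\ge mR_0-\nu'(A_{t-1}+A_t).
\end{align}
Coordinate $l$ contributes $\nu_lY^t/m$ to $\sum_ih_i(\x_i^t)$, and $f_i\ge0$. Combining \eqref{noisy} and \eqref{slow},
\[
\Delta^t+\Delta^{t+1}\ge\nu'R_0+\frac{J\nu^2-\nu'^2}m(A_{t-1}+A_t)=\nu'R_0=\frac{\theta\sqrt J}{96\,b\tau}\cdot\frac{A_\tau}{A_T}\cdot VLR^2
\]
for every $1\le t\le T$. This proves \eqref{lb}.
\end{proof}

The proof bounds only the terms $h_i$, which are linear on the feasible set. Hence \eqref{lb} also holds for the error at the average of any even number of consecutive iterates up to time $T+1$.

\subsection{Analysis of Algorithm \ref{alg}: Upper Bound}
For the upper bound the weights may be random, with $w_t$ determined before the draws of iteration $t$. The next assumption is a weighted version of those in \cite{gorbunov,rk}.

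\begin{assumption}\label{a2}
The weights satisfy $0<w_1\le w_2\le\dots\le1$. There are variables $\Phi_i^t\ge0$, determined before the draws of iteration $t$, such that $\Phi_i^1\le8LR^2$ and
\[
\EE_t\Phi_i^{t+1}+w_t^2\phi_i^t\le\Phi_i^t+7w_tD_{f_i}(\x_i^t).
\]
\end{assumption}

We use the edge energy of \cite{rk}. The additional difficulty is that the dual solution of the weighted problem, $w_t\Lam^\star$, moves with $t$. We therefore let the energy depend on the weight:
\[
\Psi^t(w)=\frac1{2\rho}\sum_i\sum_{j\in\N_i}\norm{\z_{ij}^t-\rho\x^\star+w\lam_{ij}^\star}^2 .
\]

\begin{lemma}\label{upper}
Let $b=1$ and $\eta_i=\eta=1/(32L)$. Under Assumptions \ref{a1} and \ref{a2}, $\EE\Psi^t(w_t)\le250W$ for all $t$, and
\begin{align}\label{ub}
\sum_{t\ge1}\EE\Big[w_t\sum_iD_{f_i+h_i}(\x_i^{t+1})\Big]\le250W .
\end{align}
If the weights are deterministic, then $\err_{T+1}\le250W/A_T$. The same bound then holds for the error at the averages $A_T^{-1}\sum_{t\le T}w_t\x_i^{t+1}$.
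\end{lemma}
\begin{proof}[Proof of Lemma \ref{upper}]
Write $w=w_t$ and $\lam_{ij}^{t+1}=\z_{ji}^t-\rho\x_i^{t+1}$. By \eqref{zup},
\begin{align*}
\z_{ij}^{t+1}-\rho\x^\star+w\lam_{ij}^\star&=\rho(\x_i^{t+1}-\x^\star)-(\lam_{ij}^{t+1}-w\lam_{ij}^\star),\\
\z_{ji}^{t}-\rho\x^\star+w\lam_{ji}^\star&=\rho(\x_i^{t+1}-\x^\star)+(\lam_{ij}^{t+1}-w\lam_{ij}^\star).
\end{align*}
Subtracting the squared norms gives
\[
\Psi^{t+1}(w)-\Psi^t(w)=-2\sum_i\sum_{j\in\N_i}\ip{\x_i^{t+1}-\x^\star}{\lam_{ij}^{t+1}-w\lam_{ij}^\star}.
\]
Put $\mathbf e_i=\g_i^t-\nabla f_i(\x^\star)$. By \eqref{xup} and \eqref{kkt}, there is $\bv_i\in\partial h_i(\x_i^{t+1})$ such that
\[
\sum_{j\in\N_i}(\lam_{ij}^{t+1}-w\lam_{ij}^\star)=\frac{\x_i^{t+1}-\x_i^t}\eta+w(\mathbf e_i+\bv_i-\bv_i^\star).
\]
Let $H^t(w)=\Psi^t(w)+\eta^{-1}\sum_i\norm{\x_i^t-\x^\star}^2$. Young's inequality and the convexity of $h_i$ give
\begin{align*}
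H^{t+1}(w)-H^t(w)&=-\sum_i\Big[\frac{\norm{\x_i^{t+1}-\x_i^t}^2}\eta+2w\ip{\x_i^{t+1}-\x^\star}{\mathbf e_i+\bv_i-\bv_i^\star}\Big]\\
&\le\sum_i\Big[\eta w^2\norm{\mathbf e_i}^2-2w\ip{\x_i^t-\x^\star}{\mathbf e_i}-2wD_{h_i}(\x_i^{t+1})\Big].
\end{align*}
Set $\Gamma=\norm{\Lam^\star}^2/(2\rho)$ and $U^t(w)=H^t(w)+\Gamma+\frac18\sum_i\Phi_i^t$. We have $\EE_t\ip{\x_i^t-\x^\star}{\mathbf e_i}\ge D_{f_i}(\x_i^t)$. Apply \eqref{mom}, with $4\eta L=1/8$, and Assumption~\ref{a2}. The terms in $\phi_i^t$ cancel, and the coefficient of $D_{f_i}(\x_i^t)$ is $w^2/8+7w/8-2w\le-w$. Therefore
\begin{align}\label{desc}
\EE_tU^{t+1}(w_t)\le U^t(w_t)-w_t\sum_i\big[D_{f_i}(\x_i^t)+\EE_tD_{h_i}(\x_i^{t+1})\big].
\end{align}

It remains to change the weight. For $\delta\ge0$, the triangle inequality gives
\[
\Psi^{t+1}(w+\delta)\le\big(\sqrt{\Psi^{t+1}(w)}+\delta\sqrt\Gamma\big)^2\le(1+\delta)\Psi^{t+1}(w)+(\delta+\delta^2)\Gamma .
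\]
Hence $U^{t+1}(w+\delta)\le e^{2\delta}U^{t+1}(w)$ on every sample path. By \eqref{desc} and $w_t\le1$, the Lyapunov function $\Upsilon^t=e^{-2w_t}U^t(w_t)$ satisfies
\[
\EE_t\Upsilon^{t+1}\le\Upsilon^t-e^{-2}w_t\sum_i\big[D_{f_i}(\x_i^t)+\EE_tD_{h_i}(\x_i^{t+1})\big].
\]
Initially, $\Upsilon^1\le2\rho ER^2+3\Gamma+33VLR^2\le33W$. Since $33e^2<250$, we get $\EE\Psi^t(w_t)\le250W$. Telescoping, and using $w_t\le w_{t+1}$ to shift the index in the $D_{f_i}$ terms, gives \eqref{ub}.

For deterministic weights, \eqref{ub} gives $\sum_{t\le T}w_t(\Delta^{t+1}+\Delta^{t+2})\le500W$, which bounds $\err_{T+1}$. The claim for the averages follows from Jensen's inequality.
\end{proof}

The energy bound also yields consensus once the weight has reached $1$. Suppose that $w_t=1$ for $t\ge s$. The vectors $\mathbf d_{ij}^t=\z_{ij}^t-\z_{ji}^t+2\lam_{ij}^\star$ satisfy $\mathbf d_{ij}^{t+1}-\mathbf d_{ij}^t=2\rho(\x_i^{t+1}-\x_j^{t+1})$, and their squared norms sum over the edges to at most $4\rho\Psi^t(1)$. So the averages $\bar\x_i$ of $\x_i^{s+1},\dots,\x_i^{s+T}$ satisfy
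\[
\sum_{\{i,j\}\text{ an edge}}\EE\norm{\bar\x_i-\bar\x_j}^2\le\frac{1000W}{\rho T^2}.
\]

\section{Algorithm Variants}\label{variants}
We now specialize Lemmas \ref{lower} and \ref{upper}. The lower bounds hold for every graph and all $\{\eta_i\}$ and $\rho$. The upper bounds use $b=1$, $p=1/K$ and $\eta_i=1/(32L)$. Each iteration takes one round of communication.

\subsection{SAGA-PD and LSVR-PD without Warm-Up}
Put $C=b$ for SAGA-PD and $C=b+pK$ for LSVR-PD. Counting the initial pass, a node makes at least $N=K+CT$ oracle calls in expectation during $T$ iterations.

\begin{lemma}\label{nowarm}
Let the weights be deterministic and non-increasing, and let $1\le b\le K/2$ and $0<p\le1$. For either variant and every $T\ge1$, there is an instance with $\Lam^\star=0$ on which
\[
\err_T\ge\frac{\sqrt K\,VLR^2}{1500\,N}.
\]
Conversely, the constant weights $w_t=K^{-1/2}$ give $\err_{T+1}\le250\sqrt K\,W/T$ on every instance.
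\end{lemma}
\begin{proof}[Proof of Lemma \ref{nowarm}]
We choose $\tau$ below, and first suppose that $T\ge\tau$. Since the weights do not increase, $A_\tau/A_T\ge\tau/T$.

For SAGA-PD, take $\tau=\lfloor K/b\rfloor$ and let the $G_l$ be the $K$ singletons. Then $K/(4b\tau)\le1$. An index is unsampled before time $\tau$ with probability $q^{b(\tau-1)}\ge q^{K-1}\ge1/e$. Lemma~\ref{lower} gives $\err_T\ge\sqrt K\,VLR^2/(192e\,CT)$.

For LSVR-PD, take $\tau=\lfloor1/p\rfloor\wedge\lfloor K/b\rfloor$ and $J=b\tau$ sets of size $\lceil K/(4b\tau)\rceil$. This size is either $1$ or at most $K/(2b\tau)$. In both cases the sets fit in $\{1,\dots,K\}$ and have size at most $K/(2b)$. No refresh occurs before time $\tau$ with probability at least $(1-1/\tau)^{\tau-1}\ge1/e$, where the probability is $1$ if $\tau=1$. Lemma~\ref{lower} gives $\err_T\ge\sqrt{\tau/b}\,VLR^2/(192e\,T)$.

We claim that $C\sqrt{\tau/b}\ge\sqrt{K/2}$. If $\tau=\lfloor K/b\rfloor$, this follows from $C\ge b$ and $b\tau\ge K/2$. Otherwise it follows from $C\ge2\sqrt{bpK}$ and $\tau\ge1/(2p)$.

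Thus $\err_T\ge\sqrt K\,VLR^2/(750\,CT)$ for both variants when $T\ge\tau$. If $T<\tau$, use $\err_T\ge\err_\tau$ and $C\tau\le2K\le2N$.

For the converse, both variants satisfy
\begin{align}\label{phi}
\EE_t\phi_i^{t+1}=q\phi_i^t+D_{f_i}(\x_i^t)/K,\qquad\phi_i^1\le LR^2/2 .
\end{align}
So Assumption~\ref{a2} holds with $\Phi_i^t=\phi_i^t$, and Lemma~\ref{upper} applies.
\end{proof}

On instances with $\Lam^\star=0$, the best tuning without warm-up therefore has oracle complexity $\Theta(K+\sqrt K\,VLR^2/\epsilon)$. The lower bound also covers snapshots taken every $1/p$ iterations, with the same proof. SVR-PD escapes it because its first epochs are short and its later epochs are long.

\subsection{SAGA-PD with Warm-Up}
With $b=1$ and $\tau=J=K$, the bound \eqref{lb} says what a better schedule must do. To have error $O(VLR^2/T)$, its mean weight over the first pass must be smaller than its overall mean weight by a factor of order $\sqrt K$. For a warm-up length $S\in[K,K\ln K]$, consider
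\begin{align}\label{sched}
w_t=\frac{e^{S/(2K)}}{\sqrt K}\,\min\big\{1,\ e^{3(t-S)/(4K)}\big\}.
\end{align}
For $S=K\ln K$, this is $w_t=\min\{1,(e^{t/K}/K)^{3/4}\}$, which depends on neither the horizon nor the graph.

\begin{lemma}\label{warm}
With the weights \eqref{sched}, SAGA-PD and LSVR-PD satisfy, for all $T\ge S$,
\[
\err_{T+1}\le\frac{530\,W\sqrt K\,e^{-S/(2K)}}{T-S+K}.
\]
In particular, for $S=K\ln K$, accuracy $\epsilon$ is reached within $K\ln K+O(1+W/\epsilon)$ iterations.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{warm}]
The weights are non-decreasing and at most $1$. Let $B_t=\sum_{s\ge t}q^{s-t}w_s^2$ and $\Phi_i^t=B_t\phi_i^t$. By \eqref{phi},
\[
\EE_t\Phi_i^{t+1}+w_t^2\phi_i^t=\Phi_i^t+\frac{B_{t+1}}KD_{f_i}(\x_i^t).
\]
We use $q\le e^{-1/K}$ and $\sum_{j\ge0}e^{-ju}\le1+1/u$. For $s>t$ we have $w_s^2\le w_s\le w_te^{3(s-t)/(4K)}$, so
\[
B_{t+1}\le w_te^{3/(4K)}\sum_{j\ge0}e^{-j/(4K)}\le w_te^{1/4}(4K+1)\le7Kw_t .
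\]
Next, $q^{t-1}w_t^2\le K^{-1}e^{1/K}e^{-|t-S|/(2K)}$, so $B_1\le2e^{1/3}(2K+1)/K\le7$. Thus Assumption~\ref{a2} holds.

At least $T-S+K$ integers $t$ lie in $(S-K,T]$, and each has $w_t\ge e^{-3/4}e^{S/(2K)}/\sqrt K$. The result follows from Lemma~\ref{upper} and $250e^{3/4}<530$.
\end{proof}

The next lemma shows that the exponent $1/(2K)$ cannot be improved for SAGA-PD. The schedule need not be monotone, and the steps may be arbitrarily long. Let $T^\star(\epsilon)$ be the least $T$ for which some deterministic choice of $\{\eta_i\}$, $\rho$ and weights makes SAGA-PD, with $b=1$, achieve $\err_T\le\epsilon$ on all instances with $\Lam^\star=0$.

\begin{lemma}\label{sharp}
Let $b=1$ and $K\le T\le K\ln K$. For any deterministic weights there is an instance with $\Lam^\star=0$ on which SAGA-PD has
\begin{align}\label{expo}
\err_T\ge\frac{VLR^2\sqrt K\,e^{-T/(2K)}}{1152\,T}.
\end{align}
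Consequently, for $1/2<\alpha\le1$ and on every graph,
\[
-O(K\ln\ln K)\le T^\star\big(VLR^2K^{-\alpha}\big)-(2\alpha-1)K\ln K\le O(K).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{sharp}]
Apply Lemma~\ref{lower} with $\tau=T$ and sets of size $u=\lceil e^{T/K}/4\rceil$. Since $e^{T/K}\ge e$, we have $u\le e^{T/K}/2\le K/2$. There are $J=\lfloor K/u\rfloor\ge Ke^{-T/K}$ such sets. One stale index per set suffices, because $K/(4T)\le1$.

Let $X$ count the indices of a given set that a given node has not sampled before time $T$. These indices are stale at all times $t\le T$. We have $q\ge e^{-1/(K-1)}$ and
\[
\frac{T-1}{K-1}\le\frac TK+\frac{\ln K-1}{K-1}\le\frac TK+\frac15 .
\]
Hence $\EE X=uq^{T-1}\ge e^{-1/5}/4\ge1/5$. Two given indices are both unsampled with probability $(1-2/K)^{T-1}\le q^{2(T-1)}$, so $\EE X^2\le\EE X+(\EE X)^2$. By the Cauchy--Schwarz inequality, $\Pr(X\ge1)\ge\EE X/(1+\EE X)\ge1/6$. Taking $\theta=1/6$ proves \eqref{expo}.

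Let $\epsilon=VLR^2K^{-\alpha}$. If $T^\star>K\ln K$, the lower estimate is immediate. Otherwise, \eqref{expo} at $T=\max\{T^\star,K\}$ gives $e^{T/(2K)}\ge K^{\alpha-1/2}/(1152\ln K)$, and we take logarithms.

For the upper estimate, choose $\rho$ with $\rho E\le VL$, so that $W\le2VLR^2$. Lemma~\ref{warm}, with $S=\max\{K,(2\alpha-1)K\ln K\}$ and $T=\lceil S\rceil+1060K$, gives $\err_{T+1}\le\epsilon$.
\end{proof}

The term in $1/\epsilon$ is also necessary if the effective steps are bounded, say $w_t/m_i\le c/L$ for a constant $c$. Keep only coordinate $J+1$ of the hard instance, with zero losses, $R_0=R$ and $\nu'=mR/(4A_T)$. Then \eqref{slow} gives
\[
\err_T\ge\frac{mR^2}{16A_T}\ge\frac{VLR^2}{16cT}.
\]
Among such schedules, the optimal complexity for $\epsilon\le VLR^2/K$ is therefore $\Theta(K\ln K+VLR^2/\epsilon)$, provided $c\ge1/32$.

\subsection{LSVR-PD with Warm-Up}
SAGA loses its stale indices one at a time, whereas L-SVRG loses all of them at a refresh. A schedule that reacts to refreshes can therefore grow faster. Let all nodes use the same refresh coin, for example through a shared seed, and set
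\begin{align}\label{root}
w_1=K^{-1/2},\qquad w_{t+1}=\begin{cases}\sqrt{w_t}&\text{if iteration $t$ has a refresh,}\\ w_t&\text{otherwise.}\end{cases}
\end{align}
This is a loopless, non-accelerated analogue of the recursion in \cite{vrada}.

\begin{lemma}\label{loglog}
Let $s=\lceil\log_2\log_2K\rceil$, and let $\sigma$ be the iteration of the $s$-th refresh. With the weights \eqref{root}, the averages $\bar\x_i=\frac1T\sum_{t=\sigma+1}^{\sigma+T}\x_i^{t+1}$ satisfy
\[
\sum_i\EE\,D_{f_i+h_i}(\bar\x_i)\le\frac{500W}T .
\]
The expected oracle and communication complexities are both $O(K\log\log K+W/\epsilon)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{loglog}]
Take $\Phi_i^t=Kw_t^2\phi_i^t$, so that $\Phi_i^1\le LR^2/2$. After a refresh, $\Phi_i^{t+1}=Kw_tD_{f_i}(\x_i^t)$. Otherwise $\Phi_i^{t+1}=\Phi_i^t$. Hence
\[
\EE_t\Phi_i^{t+1}+w_t^2\phi_i^t=\Phi_i^t+w_tD_{f_i}(\x_i^t),
\]
and Assumption~\ref{a2} holds. For $t>\sigma$ we have $w_t\ge K^{-2^{-s-1}}\ge1/2$. All terms in \eqref{ub} are non-negative, so we may keep only those with $\sigma<t\le\sigma+T$ and apply Jensen's inequality.

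The expected number of iterations is $sK+T$, and the expected number of refreshes is $s+T/K$. The expected number of oracle calls per node is thus at most $K+3(sK+T)$.
\end{proof}

For $\epsilon\le W/K$, this replaces the term $K\log(W/\epsilon)$ in the oracle bound of SVR-PD by $K\log\log K$. SVR-PD keeps an advantage in communication, since its bound on the number of rounds has no additive term in $K$.

\section{Centralized SAGA and L-SVRG without a Regularizer}\label{central}
The constraint in Lemma~\ref{lower} serves to prevent averaging across nodes. On one machine it can be dropped. Let $V=1$, $h_1=0$, $b=1$, $p=1/K$ and $\eta_1=1$. The iteration is then $\x^{t+1}=\x^t-w_t\g^t$, which is ordinary SAGA or L-SVRG with step sizes $w_t$. The instance below uses Huber functions, as in the lower bound for gradient descent in \cite{dt}.

\begin{lemma}\label{single}
For any deterministic step sizes and any $T\ge K$, there are convex $L$-smooth losses on $\mathbb{R}^{K+2}$, and a starting point within distance $R$ of a minimizer of their average $f$, such that both methods satisfy
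\[
\min_{1\le t\le T+1}\EE f(\x^t)-\min f\ge\frac{LR^2}{300\sqrt K}\cdot\frac{A_K}{A_T}.
\]
For non-increasing step sizes, the right side is at least $\sqrt K\,LR^2/(300T)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{single}]
Put $R_0=R/\sqrt2$, $a=LR_0/4$, $\beta=a/(16K)$, $\nu=\beta A_K/(2A_T)$ and $\nu'=\sqrt K\nu$. Define
\[
\psi_\nu(u)=\int_0^u\min\{\nu,Ls_+/2\}\,ds .
\]
This function is convex, non-negative and $(L/2)$-smooth, and $\psi_\nu(u)\ge\nu u_+-\nu^2/L$. Let the $k$-th loss be
\[
\tfrac L8\big([\x]_0-[\x]_k\big)_+^2+\sum_{l=1}^K\psi_\nu([\x]_l)+\psi_{\nu'}([\x]_{J}),\qquad J=K+1 .
\]
It is convex and $L$-smooth, and $\min f=f(0)=0$. Let $\x^1$ equal $R_0$ in coordinates $0$ and $K+1$, and zero elsewhere.

Fix $1\le k\le K$. Consider the event that, in the first $K$ iterations, $k$ is not sampled and, for L-SVRG, no refresh occurs. Its probability is at least $q^{2K}\ge1/16$. On this event, for $t\le K$, the squared terms contribute $-a/K$ to $[\g^t]_k$, and the Huber terms contribute at most $2\nu$. Hence
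\[
\EE([\x^{t+1}]_k)_+\ge\tfrac1{16}(a/K-2\nu)A_t\ge\beta A_t-\nu A_t\qquad(0\le t\le K).
\]
At all times $\EE_t[\g^t]_k=[\nabla f(\x^t)]_k\le\nu$. By Jensen's inequality, $\EE([\x^{t+1}]_k)_+\ge\EE([\x^t]_k)_+-\nu w_t$. Therefore, as in \eqref{slack},
\[
\EE([\x^{t+1}]_k)_+\ge\beta A_{t\wedge K}-\nu A_t\ge\nu A_t\qquad(0\le t\le T).
\]
Unbiasedness also gives $\EE[\x^{t+1}]_{K+1}\ge R_0-\nu'A_t$. Adding the Huber terms and using $K\nu^2=\nu'^2$,
\[
\EE f(\x^{t+1})\ge K\nu^2A_t+\nu'(R_0-\nu'A_t)-\frac{2\nu'^2}L=\nu'R_0-\frac{2\nu'^2}L .
\]
Finally, $\nu'=LR_0A_K/(128\sqrt K A_T)\le LR_0/128$. The right side is thus at least $\frac{63}{64}\nu'R_0$, which exceeds the claimed bound. For non-increasing step sizes, $A_K/A_T\ge K/T$.
\end{proof}

\section{Conclusions}
The factor $\sqrt K$ that separates SAGA-PD and LSVR-PD from SVR-PD in \cite{rk} cannot be removed by a better analysis, by retuning their parameters, or by decreasing the step size. It is present on every graph and in the centralized methods. A warm-up removes it. For SAGA the warm-up must last $(1+o(1))K\ln K$ iterations, while $O(K\log\log K)$ iterations suffice for L-SVRG.

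Several cases remain open. Our lower bounds concern deterministic schedules and the standard initialization of the anchors, so they do not cover step sizes computed from observed gradients. For $V>1$ they use a constraint, and we do not know how much averaging across nodes can help when every $h_i$ vanishes. Finally, the warm-up schedule is shared by all nodes, and it is not clear whether each node could choose its own.

\end{document}
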